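\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{example}{Example}
\newtheorem{problem}{Problem}

\newcommand{\nats}{\mathbb{N}}
\newcommand{\bool}{\mathbb{B}}
\newcommand{\cl}{\mathrm{cl}}
\newcommand{\pre}{\mathrm{pre}}
\newcommand{\type}{\mathrm{type}}
\newcommand{\dia}[1]{\langle\cdot #1\cdot\rangle\,}
\newcommand{\bx}[1]{[\cdot #1\cdot]\,}

\title{From Robust Linear Dynamic Logic to B\"uchi Automata:\\
Look Two Blocks Ahead}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Robust Linear Dynamic Logic (rLDL) is a five-valued temporal logic whose
operators are guarded by regular expressions. Neider, Weinert, and Zimmermann
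proved that, for each threshold truth value, an rLDL formula of size $n$ has an
equivalent non-deterministic B\"uchi automaton with $2^{O(n\log n)}$ states.
Their proof builds alternating parity automata and then removes the alternation.

We give an elementary proof for the full logic that writes down the B\"uchi
automaton directly, with $2^{O(n)}$ states. The automaton cuts its input into
blocks and records which guards have a match in the current block, in the next
one, and in the one after that. One additional equation makes the last of these
records valid for all later blocks. The only outside result needed for the
translation is that regular expressions have finite automata of linear size.
\end{abstract}

\section{Introduction}

Most algorithms for Linear Temporal Logic (LTL)~\cite{Pnueli} begin by turning
a formula into a B\"uchi automaton of exponential size~\cite{VW}. An extension
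of LTL can reuse these algorithms as soon as it admits such a translation, in
which case it is said to have the exponential compilation property. Two logics
of this kind are Linear Dynamic Logic (LDL)~\cite{DGV,Vardi}, where a temporal
operator ranges over the matches of a regular expression, and robust
LTL~\cite{TN}, where five truth values tell whether a requirement is met always,
almost always, infinitely often, at least once, or never.

Neider, Weinert, and Zimmermann~\cite{NWZ,NWZjournal} merged the two into robust
LDL (rLDL). Their main theorem on this logic~\cite[Theorem~3]{NWZ} is the
exponential compilation property, with automata of size $2^{O(n\log n)}$ for
formulas of size $n$. Their algorithms for rLDL model checking and synthesis
rest on it. What makes rLDL harder to translate than LDL is that the value of a
box formula depends on whether certain sets of matches are infinite. Since
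operators can be nested, this has to be determined for all starting positions at
once.

The proof in~\cite{NWZ} extends a construction of Faymonville and
Zimmermann~\cite{FZ} and assigns an alternating parity automaton to each
subformula and truth value. For a box formula, it needs automata checking that
all, almost all, infinitely many, or some matches satisfy the argument, and
further automata for the case distinction on the number of matches. These are
assembled by union, intersection, and complementation. Finally, a general
alternation-removal theorem produces the B\"uchi automaton.

\subsubsection*{Our Contributions}

We replace all of these steps by one lemma about paths in graphs
(Lemma~\ref{lem:cert}). It starts from the following observation. Cut a trace
into finite blocks, each long enough with respect to its predecessors, and look
at the matches of a guard from some starting position. If there are infinitely
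many, then every block at least two blocks ahead contains one. Otherwise, no
such block does. Hence, three sets of states of the guard's automaton describe
which blocks contain matches. We show that local equations between these sets
force them to be correct, provided only that every block ends. This proviso is
the entire acceptance condition.

The lemma verifies positive and negative information alike, and a single
sequence of blocks serves all subformulas. Thus, diamonds and boxes, as well as
all truth values, are handled by the same argument. We use no alternating
automata, no parity conditions, no complementation, and neither K\H{o}nig's
lemma nor Ramsey's theorem. The resulting automaton has $2^{O(n)}$ states, which
implies the bound stated in~\cite{NWZ}. Our contribution is the proof, and we
claim no priority for the sharper bound, which any linear translation into
alternating B\"uchi automata also yields~\cite{MH}.

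The frame around the lemma is borrowed. Guessing the values of all subformulas
is the tableau method of Vardi and Wolper~\cite{VW}, which Tabuada and
Neider~\cite{TN} adapted to five truth values. Guards are turned into finite
automata with tests in~\cite{FZ,NWZ} as well. Cutting an infinite word into
blocks that behave uniformly goes back to B\"uchi~\cite{Buchi}, and our block
ends play the role of the breakpoints of Miyano and Hayashi~\cite{MH}. The
closest relatives of the lemma that we know of concern weak alternating
automata. Bustan, Rubin, and Vardi~\cite{BRV} (see
also~\cite[Section~3.1]{LSV}) guess the exact set of states accepting each
suffix and verify it with two breakpoint constructions. Preugschat and
Wilke~\cite{PW} compute this set from right to left, using the automata of
Carton and Michel~\cite{CM}. To apply either result to rLDL, one first has to
express the robust operators by alternating automata, which is the step we
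avoid.

Section~\ref{sec:prel} recalls rLDL, and Section~\ref{sec:main} contains the
proof and its algorithmic consequences. The results of~\cite{NWZ} on robust
Prompt-LTL are obtained independently, by rewriting formulas, and we do not
revisit them.

\section{Preliminaries}
\label{sec:prel}

Let $\nats=\{0,1,2,\dots\}$ and $\bool=\{0,1\}$. The robust truth values form
the chain
\[
\bool_4=\{0000\prec 0001\prec 0011\prec 0111\prec 1111\},
\]
and $\beta_i$ is the $i$-th bit of $\beta\in\bool_4$. The index $i$ always
ranges over $\{1,2,3,4\}$. Given a finite non-empty set $P$ of atomic
propositions, a trace is a word $w=w(0)w(1)\cdots\in(2^P)^\omega$. Its suffix
from position $j$ on is $w[j,\infty)$. For $M\subseteq\nats$, let $\type(M)$ be
$\mathsf{empty}$ if $M=\emptyset$, $\mathsf{fin}$ if $M$ is finite and
non-empty, and $\mathsf{inf}$ if $M$ is infinite.

\subsection{Robust Linear Dynamic Logic}

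We recall the definitions of~\cite{NWZ}. Formulas $\varphi$ and guards $r$ are
generated by
\[
\varphi ::= p \mid \neg\varphi \mid \varphi\wedge\varphi \mid
\varphi\vee\varphi \mid \varphi\to\varphi \mid \dia{r}\varphi \mid
\bx{r}\varphi,
\qquad
r ::= \alpha \mid \varphi? \mid r+r \mid r\,;r \mid r^*,
\]
with $p\in P$ and $\alpha$ a propositional formula over $P$. The guards $\alpha$
and the tests $\varphi?$ are called atoms. We call $\dia{r}\chi$ and
$\bx{r}\chi$ temporal formulas with guard $r$ and argument $\chi$. The set
$\cl(\varphi)$ consists of the subformulas of $\varphi$, including those inside
tests. The size $|\varphi|$ is $|\cl(\varphi)|$ plus the total number of
operators in the guards of $\varphi$, where guards are counted with
multiplicity.

The value $V(w,\varphi)$ and the match sets $R_i(w,r)\subseteq\nats$ are defined
by simultaneous induction. The non-temporal cases are as follows.
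\begin{itemize}
\item $V(w,p)$ is $1111$ if $p\in w(0)$, and $0000$ otherwise.
\item Conjunction and disjunction are minimum and maximum with respect to
$\preceq$.
\item $V(w,\neg\varphi)$ is $0000$ if $V(w,\varphi)=1111$, and $1111$ otherwise.
\item $V(w,\varphi_0\to\varphi_1)$ is $1111$ if
$V(w,\varphi_0)\preceq V(w,\varphi_1)$, and $V(w,\varphi_1)$ otherwise.
\end{itemize}
In the $i$-th match set, tests are evaluated by their $i$-th bit.
\begin{itemize}
\item $R_i(w,\alpha)$ is $\{1\}$ if $w(0)\models\alpha$, and empty otherwise.
\item $R_i(w,\theta?)$ is $\{0\}$ if $V(w,\theta)_i=1$, and empty otherwise.
\item $R_i(w,r_0+r_1)=R_i(w,r_0)\cup R_i(w,r_1)$.
\item $R_i(w,r_0\,;r_1)=\{d+e \mid d\in R_i(w,r_0),\
e\in R_i(w[d,\infty),r_1)\}$.
\item $R_i(w,r^*)=\{0\}\cup R_i(w,r)\cup R_i(w,r\,;r)\cup
R_i(w,r\,;r\,;r)\cup\cdots$.
\end{itemize}
Now let $\psi$ be temporal with guard $r$ and argument $\chi$. We split the
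matches into those satisfying the argument ($b=1$) and those violating it
($b=0$):
\[
N_i^b(w,\psi)=\{d\in R_i(w,r)\mid V(w[d,\infty),\chi)_i=b\}.
\]
For $\psi=\dia{r}\chi$, we have $V(w,\psi)_i=1$ if and only if
$N_i^1(w,\psi)\neq\emptyset$. For $\psi=\bx{r}\chi$, we have
$V(w,\psi)_i=\max\{a_1,\dots,a_i\}$, where the bit $a_i$ is $1$ if and only if
$R_i(w,r)$ is empty or the applicable condition below holds. The table spells
out the minima and maxima used in~\cite{NWZ}.
\begin{center}
\begin{tabular}{lllll}
\toprule
 & $i=1$ & $i=2$ & $i=3$ & $i=4$\\
\midrule
$R_i(w,r)$ finite & $N_1^0=\emptyset$ & $N_2^0=\emptyset$ &
$N_3^1\neq\emptyset$ & $N_4^1\neq\emptyset$\\
$R_i(w,r)$ infinite & $N_1^0=\emptyset$ & $N_2^0$ finite &
$N_3^1$ infinite & $N_4^1\neq\emptyset$\\
\bottomrule
\end{tabular}
\end{center}

All values lie in $\bool_4$, by induction on the formula. Only diamonds need an
argument: if the tests and $\chi$ take values in $\bool_4$, then $R_i(w,r)$ and
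hence $N_i^1(w,\psi)$ grow with $i$.

We need just one property of the temporal operators. As $R_i(w,r)$ is the union
of $N_i^0(w,\psi)$ and $N_i^1(w,\psi)$, the rules above refer only to the types
of the eight sets $N_i^b(w,\psi)$. Hence, they define a function
$f_\psi\colon\{\mathsf{empty},\mathsf{fin},\mathsf{inf}\}^8\to\{0,1\}^4$,
depending only on whether $\psi$ is a diamond or a box, such that
\begin{equation}
\label{eq:types}
V(w,\psi)=f_\psi\Bigl(\bigl(\type(N_i^b(w,\psi))\bigr)_{i,b}\Bigr)
\qquad\text{for every trace } w.
\end{equation}

\subsection{Automata}

A non-deterministic B\"uchi automaton accepts a trace if it has a run on it that
starts in an initial state and visits accepting states infinitely often. We
allow several initial states; one extra state reduces them to a single one.

We use the following textbook fact, due to Glushkov~\cite{Glushkov}. From a
regular expression with $m$ occurrences of letters, one can compute in
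polynomial time an equivalent non-deterministic finite automaton with $m+1$
states, one initial state, and no $\varepsilon$-transitions.

\section{From Robust Linear Dynamic Logic to B\"uchi Automata}
\label{sec:main}

Our goal is the exponential compilation property in the following form.

\begin{theorem}
\label{thm:main}
For every rLDL formula $\varphi$ of size $n$ and every $\beta\in\bool_4$, the
language $\{w\in(2^P)^\omega\mid V(w,\varphi)\succeq\beta\}$ is recognized by a
non-deterministic B\"uchi automaton $\mathfrak{B}_{\varphi,\beta}$ with
$2^{O(n)}$ states. The states are encoded by $O(n)$ bits, and given $\varphi$
and $\beta$, the initial states, the accepting states, and the transitions can
be recognized in polynomial time.
\end{theorem}

By~\eqref{eq:types}, the task is to determine types of match sets. We first do
so for paths in an arbitrary layered graph, then express matches as such paths,
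and finally define the automaton.

\subsection{Looking Two Blocks Ahead}

Let $Q$ be a finite set. A \emph{layer} is a pair $(E,F)$ with
$E\subseteq Q\times Q$ and $F\subseteq Q$, and a \emph{layered graph} is a
sequence $(E_j,F_j)_{j\in\nats}$ of layers. For $q\in Q$ and $j\in\nats$, let
$M_j(q)$ be the set of all $k\ge j$ for which there are $q_j,\dots,q_k$ with
\[
q_j=q,\qquad (q_\ell,q_{\ell+1})\in E_\ell\ \text{ for } j\le\ell<k,\qquad
q_k\in F_k.
\]
For $S\subseteq Q$, let
$\pre_j(S)=\{q\mid (q,q')\in E_j\text{ for some }q'\in S\}$.

Intuitively, the bit $c_j$ in the next definition marks the last position of a
block. The sets $X_j$, $Y_j$, and $Z_j$ collect those $q$ for which $M_j(q)$
meets the current block, the next block, and the block after that, respectively.
Formally, a \emph{certificate} is a sequence $(c_j,X_j,Y_j,Z_j)_{j\in\nats}$
with $c_j\in\bool$ and $X_j,Y_j,Z_j\subseteq Q$ such that $c_j=1$ for infinitely
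many $j$ and, for every $j$,
\begin{equation}
\label{eq:local}
\begin{array}{llll}
\text{if } c_j=0: & X_j=F_j\cup\pre_j(X_{j+1}), & Y_j=\pre_j(Y_{j+1}), &
Z_j=\pre_j(Z_{j+1});\\[3pt]
\text{if } c_j=1: & X_j=F_j, & Y_j=\pre_j(X_{j+1}), &
Z_j=\pre_j(Y_{j+1})=\pre_j(Z_{j+1}).
\end{array}
\end{equation}
All of this is bookkeeping except for the very last equality, which forces $Z_j$
to describe every later block, too.

\begin{example}
Let $Q=\{q\}$ and $E_j=\{(q,q)\}$ for all $j$, and call $k$ marked if
$q\in F_k$. Then $M_j(q)$ is the set of marked positions from $j$ on. A
certificate amounts to a partition of $\nats$ into blocks such that, from the
third block on, either all blocks contain a marked position or none does. The
set $Z_j$ is always $\{q\}$ in the first case and always empty in the second.
\end{example}

Given $X,Y,Z\subseteq Q$, the \emph{claimed type} of $q$ is $\mathsf{inf}$ if
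$q\in Z$, $\mathsf{fin}$ if $q\in(X\cup Y)\setminus Z$, and $\mathsf{empty}$
otherwise.

\begin{lemma}
\label{lem:cert}
Every layered graph has a certificate. In every certificate and for all $j$ and
$q$, the type of $q$ claimed by $X_j,Y_j,Z_j$ is $\type(M_j(q))$.
\end{lemma}

\begin{proof}
Bit sequences $(c_j)_j$ with infinitely many ones correspond to partitions of
$\nats$ into consecutive non-empty finite intervals $I_0,I_1,\dots$, the
\emph{blocks}, where $c_j=1$ if and only if $j$ is the last position of a block.
Fix such a partition and put
\[
H_j^u=\{q\in Q\mid M_j(q)\cap I_u\neq\emptyset\}.
\]
We claim that sets $X_j,Y_j,Z_j$ satisfy~\eqref{eq:local} for all $j$ if and
only if
\begin{equation}
\label{eq:global}
X_j=H_j^t,\qquad Y_j=H_j^{t+1},\qquad Z_j=H_j^{t+2}=H_j^{t+3}=\cdots
\qquad\text{for all } t \text{ and all } j\in I_t.
\end{equation}
Splitting off the first edge of a path shows that, for each $u$, the sequence
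$(H_j^u)_j$ solves
\begin{equation}
\label{eq:rec}
S_j=\begin{cases}
\pre_j(S_{j+1}) & \text{if $j$ lies before $I_u$,}\\
F_j\cup\pre_j(S_{j+1}) & \text{if $j\in I_u$,}\\
\emptyset & \text{if $j$ lies after $I_u$.}
\end{cases}
\end{equation}
It is the only solution, by downward induction from the end of $I_u$. For
$j\in I_t$, let $S_j^u$ be $\emptyset$, $X_j$, $Y_j$, or $Z_j$ according to
whether $u<t$, $u=t$, $u=t+1$, or $u\ge t+2$. Then~\eqref{eq:global} says that
$S_j^u=H_j^u$ for all $j$ and $u$, that is, that $(S_j^u)_j$
solves~\eqref{eq:rec} for each $u$. Write out this condition at a position
$j\in I_t$. It is trivial for $u<t$. If $c_j=0$, then $j+1\in I_t$, and the
cases $u=t$, $u=t+1$, and $u\ge t+2$ are the three equations in the first line
of~\eqref{eq:local}. If $c_j=1$, then $j+1\in I_{t+1}$, and the cases $u=t$,
$u=t+1$, $u=t+2$, and $u\ge t+3$ are the four equations in the second line. This
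proves the claim.

Now consider a certificate and let $j\in I_t$. If $q\in Z_j$, then
by~\eqref{eq:global} the set $M_j(q)$ meets all blocks from $I_{t+2}$ on, so it
is infinite. If $q\notin Z_j$, it meets none of them. It is then a subset of the
finite set $I_t\cup I_{t+1}$, and it is non-empty if and only if
$q\in X_j\cup Y_j$. Thus, the claimed types are correct.

To obtain a certificate, start with $I_0=\{0\}$. Given $I_0,\dots,I_t$, there
are only finitely many sets $M_j(q)$ with $j\le\max I_t$. Choose $I_{t+1}$ so
long that it meets each infinite one and that no finite one has an element after
$I_{t+1}$. For $j\in I_t$ and $u\ge t+2$, we then have
$H_j^u=\{q\mid M_j(q)\text{ is infinite}\}$, which does not depend on $u$. So
\eqref{eq:global} defines sets $X_j,Y_j,Z_j$, and by the claim they yield a
certificate.
\end{proof}

\subsection{Guards as Layered Graphs}

Fix a formula $\varphi$ of size $n$. For a temporal $\psi\in\cl(\varphi)$, read
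its guard $r$ as an ordinary regular expression whose letters are its atoms. Let
$L(r)$ be its language and $\mathfrak{A}_\psi$ its Glushkov automaton. If $r$
has $m$ operators, then it has at most $m+1$ occurrences of atoms, so
$\mathfrak{A}_\psi$ has at most $m+2$ states. We take one copy of
$\mathfrak{A}_\psi$ for each $i$ and each $b\in\bool$, and call its initial
state $q_{\psi,i,b}$. Let $Q$ be the disjoint union of the state sets of all
these copies, over all $\psi$. Then $|Q|\le 8\cdot 2n=16n$.

A \emph{valuation} is a map $v\colon\cl(\varphi)\to\bool_4$. A letter
$A\subseteq P$ and a valuation $v$ determine a layer $(E,F)$ over $Q$, in which
$v$ decides the tests. Its edges stay within the copies. In the copy for
$(\psi,i,b)$, where $\psi$ has argument $\chi$, write $q\Rightarrow q'$ if $q'$
is reachable from $q$ by zero or more transitions labeled by tests $\theta?$
with $v(\theta)_i=1$. Then
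\begin{itemize}
\item $(q,q'')\in E$ if and only if some $q'$ with $q\Rightarrow q'$ has a
transition to $q''$ labeled by a propositional formula $\alpha$ with
$A\models\alpha$, and
\item $q\in F$ if and only if $v(\chi)_i=b$ and $q\Rightarrow q'$ for some final
state $q'$.
\end{itemize}
For a trace $w$ and a sequence $\bar v=v_0v_1\cdots$ of valuations, let
$G(w,\bar v)$ be the layered graph whose $j$-th layer is determined by $w(j)$
and $v_j$. We say that $\bar v$ is \emph{correct} for $\theta\in\cl(\varphi)$ if
$v_j(\theta)=V(w[j,\infty),\theta)$ for all $j$.

\begin{lemma}
\label{lem:guards}
Let $\psi\in\cl(\varphi)$ be temporal and let $\bar v$ be correct for all proper
subformulas of $\psi$. Then, in $G(w,\bar v)$ and for all $j$, $i$, and $b$,
\[
M_j(q_{\psi,i,b})=\{j+d\mid d\in N_i^b(w[j,\infty),\psi)\}.
\]
\end{lemma}

\begin{proof}
Let $\psi$ have guard $r$ and argument $\chi$. Say that an atom $\alpha$ leads
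from $k$ to $k+1$ if $w(k)\models\alpha$, and that a test $\theta?$ leads from
$k$ to $k$ if $V(w[k,\infty),\theta)_i=1$. Extend this to words of atoms by
composition, with the empty word leading from each position to itself. The
clauses defining $R_i$ for $+$, $;$, and ${}^*$ mirror those defining $L(r)$.
So, by induction on $r$, we have $d\in R_i(w[j,\infty),r)$ if and only if some
word in $L(r)$ leads from $j$ to $j+d$.

Cut an accepting run of $\mathfrak{A}_\psi$ on such a word after each
propositional atom. Since $\bar v$ is correct for the tests of $r$, the first
$d$ pieces give consecutive edges in $E_j,\dots,E_{j+d-1}$, starting from
$q_{\psi,i,b}$ and ending in some state $q$. The last piece, which may be empty,
shows that $q\Rightarrow q'$ in layer $j+d$ for a final state $q'$. Conversely,
such edges and such a last piece concatenate to an accepting run on a word
leading from $j$ to $j+d$. The one further requirement for $q\in F_{j+d}$ is
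$v_{j+d}(\chi)_i=b$. As $\bar v$ is correct for $\chi$, this is the condition
for the match $d$ to lie in $N_i^b(w[j,\infty),\psi)$.
\end{proof}

\subsection{The B\"uchi Automaton}

It remains to let an automaton guess the valuations together with a certificate.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The states of $\mathfrak{B}_{\varphi,\beta}$ are the tuples $(v,c,X,Y,Z)$, where
$v$ is a valuation, $c\in\bool$, and $X,Y,Z\subseteq Q$. A state is initial if
$v(\varphi)\succeq\beta$ and accepting if $c=1$. There is a transition from
$(v,c,X,Y,Z)$ to $(v',c',X',Y',Z')$ on the letter $A$ if the following
conditions hold.
\begin{enumerate}
\item[(a)] The equations~\eqref{eq:local} hold for the layer determined by $A$
and $v$, with $c,X,Y,Z$ at index $j$ and $X',Y',Z'$ at index $j+1$.
\item[(b)] For each proposition $p\in\cl(\varphi)$, the value $v(p)$ is $1111$
if $p\in A$ and $0000$ otherwise. The value of each negation, conjunction,
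disjunction, and implication in $\cl(\varphi)$ results from the values of its
operands by the rule for that connective.
\item[(c)] For each temporal $\psi\in\cl(\varphi)$, we have
$v(\psi)=f_\psi((\tau_{i,b})_{i,b})$, where $\tau_{i,b}$ is the type of
$q_{\psi,i,b}$ claimed by $X,Y,Z$.
\end{enumerate}
There are at most $2\cdot 5^n\cdot 8^{16n}$ states. Computing a layer only
requires evaluating propositional formulas and graph reachability, so all
conditions can be checked in polynomial time.

Both directions of the correctness proof use the following consequence of
Lemma~\ref{lem:cert}, Lemma~\ref{lem:guards}, and~\eqref{eq:types}.
\begin{quote}
$(*)$ Take any certificate of $G(w,\bar v)$. If $\bar v$ is correct for the
proper subformulas of a temporal $\psi\in\cl(\varphi)$, then the value that (c)
prescribes for $\psi$ from $X_j,Y_j,Z_j$ is $V(w[j,\infty),\psi)$.
\end{quote}

Suppose that $V(w,\varphi)\succeq\beta$. Let $\bar v$ be correct for all of
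$\cl(\varphi)$, and take a certificate of $G(w,\bar v)$, which exists by
Lemma~\ref{lem:cert}. The sequence $(v_j,c_j,X_j,Y_j,Z_j)_{j}$ satisfies (a) by
the definition of certificates, (b) by the semantics, and (c) by $(*)$. It
starts in an initial state and has $c_j=1$ infinitely often. Hence, it is an
accepting run on $w$.

Conversely, let $(v_j,c_j,X_j,Y_j,Z_j)_j$ be an accepting run on $w$. By (a) and
acceptance, its last four components form a certificate of $G(w,\bar v)$. By
structural induction, $\bar v$ is correct for every $\psi\in\cl(\varphi)$: use
(b) if $\psi$ is not temporal, and (c) with $(*)$ if it is. In particular,
$V(w,\varphi)=v_0(\varphi)\succeq\beta$.
\end{proof}

\subsection{Model Checking and Synthesis}

The upper bounds of~\cite{NWZ} for rLDL now follow by the usual arguments, which
we include to show that the new automaton supports them. Both problems take an
rLDL formula $\varphi$ and a value $\beta\in\bool_4$ as part of the input.

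\begin{problem}[Model checking]
Given a finite transition system with states labeled by subsets of $P$, decide
whether the trace $w$ of every infinite path from its initial state satisfies
$V(w,\varphi)\succeq\beta$.
\end{problem}

\begin{problem}[Synthesis]
Given a finite two-player game graph with vertices labeled by subsets of $P$ and
a start vertex, decide whether Player~$0$ can ensure that the trace $w$ of the
play satisfies $V(w,\varphi)\succeq\beta$. If so, compute a finite-state
strategy that achieves this.
\end{problem}

\begin{corollary}[\cite{NWZ}]
For rLDL, model checking can be solved in polynomial space and synthesis in
doubly-exponential time.
\end{corollary}

\begin{proof}
The threshold enters the construction only through the initial states. Making
the states with $v(\varphi)\prec\beta$ initial instead therefore yields an
automaton for the violating traces. An accepting lasso in its product with the
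transition system can be guessed state by state in polynomial space. Savitch's
theorem gives the first claim.

A B\"uchi automaton with $m$ states can be converted in exponential time into a
deterministic parity automaton with $2^{O(m\log m)}$ states and $O(m)$
priorities~\cite{Piterman}. A parity game with $k$ vertices and $d$ priorities
can be solved, with a positional strategy for the winner, in time
$k^{O(d)}$~\cite{GTW}. Apply the former to $\mathfrak{B}_{\varphi,\beta}$ and
the latter to the product of the result with the game graph. Since
$m=2^{O(n)}$, this takes doubly-exponential time, and a positional strategy in
the product is a finite-state strategy in the original game.
\end{proof}

Matching lower bounds are shown in~\cite{NWZ}. They do not depend on the
translation into automata.

\section{Conclusion}

We have proved the exponential compilation property of rLDL by a tableau
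construction. The temporal operators only ask whether sets of matches are empty,
finite, or infinite, and three sets of automaton states together with one bit
answer all of these questions at every position.

The proof uses nothing about the functions $f_\psi$ beyond~\eqref{eq:types}, so
it applies unchanged to any other operator whose value is determined by the same
eight types. We have not tried to optimize the constant in the exponent. Finding
out whether the equations~\eqref{eq:local} lead to a competitive symbolic
implementation is a natural next step.

\end{document}
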